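\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\gen}{\mathcal{L}}

\begin{document}

\title{Group-Level Imitation Can Rescue Cooperation:\\ A Sharp Threshold under Rare Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Voluntary participation keeps defectors from taking over a Public Goods Game, but it does not make cooperation last. Bousseyroux, Z\'erah and Benzaquen observed numerically that confining imitation to groups can damp the resulting cycles in an infinite population, for suitable initial conditions. We study instead the stationary distribution of a population of $N$ individuals. We assume noisy imitation, generic group sizes, and an exploration rate that is below a fixed negative power of $N$ but not exponentially small. For $m$-player games with multiplication factor $2<r<m$ and loner payoff $0<\sigma\le(r-1)/2$, we prove a sharp threshold as $N\to\infty$. An undivided population consists entirely of loners almost all the time. A population split into two groups, the smaller of share $\alpha$, concentrates at the equilibrium where cooperators, defectors and loners coexist if $0<\alpha<\sigma m/(r(m-1))$. Above this value, loners prevail again. Thus an arbitrarily small share of individuals, who differ from the others only in whom they imitate, raises long-run cooperation from zero to its equilibrium level, from every initial condition. We also prove sufficient conditions for each outcome with any number of groups.
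\end{abstract}

\maketitle

Whether cooperation can last among individuals who copy successful behavior is a basic question of evolutionary game theory~\cite{hofbauer}. In the Public Goods Game (PGG), defectors take over. Hauert \emph{et al.}~\cite{hauert02a,hauert02b} showed that the option of staying out replaces this outcome by cycles of cooperators, defectors and loners around a neutral equilibrium. These cycles are fragile. Random drift ends them in a finite population, which then jumps between homogeneous states if new strategies appear only rarely. A known remedy in that setting is to add punishment~\cite{hauert07,hauert08}.

Heterogeneity offers other remedies. Cycles can be damped by unequal adaptation rates~\cite{masuda08} or by zealots who never change strategy~\cite{szolnoki}, and zealous cooperators can sustain cooperation in the Prisoner's Dilemma~\cite{masuda12}. These models assume that individuals differ. Among identical agents, deterministic replicator dynamics can produce specialization~\cite{borkar}, and imitation within communities has been analyzed for potential games~\cite{como}.

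Bousseyroux, Z\'erah and Benzaquen~\cite{bzb} proposed a particularly economical mechanism: everyone plays the same optional PGG, but imitates only within their own group. They found constants of motion of the resulting replicator equations, and showed numerically that the equilibrium attracts for some values of these constants and repels for others. The outcome is therefore set by the initial condition. In a finite population, however, the constants drift and the initial condition is forgotten. It remains to know whether the mechanism sustains cooperation in the long run.

The usual small-mutation limit~\cite{fudenberg,veller} cannot settle this, since it retains only homogeneous groups. In the presence of stable coexistence, it requires exponentially small mutation rates~\cite{wu}. For larger rates one must follow transitions between mixed states, as in polymorphic evolution sequences~\cite{champagnat} and hierarchically embedded chains~\cite{vasconcelos}.

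In the present work, we follow this route and determine the limit of the stationary distribution under rare exploration. For two groups and a moderate loner payoff, we prove that cooperation persists exactly when the minority is below an explicit critical size, apart from finitely many exceptional sizes. No commitment, punishment or assortment is assumed. The groups \emph{polarize on their own}, and this is what holds the population at equilibrium.

\paragraph*{Model.}

Consider $k$ groups of sizes $N_i=\alpha_iN$. The shares $\alpha_i>0$ are fixed rationals that sum to one, and $N\to\infty$ through values for which the $N_i$ are integers. Each individual is a cooperator ($\sC$), a defector ($\sD$) or a loner ($\sL$). Let $n_i^s$ be the number of $s$-players in group $i$, and let $X=(x,y,z)$ be the proportions of $\sC,\sD,\sL$ in the whole population.

Games involve $m$ players drawn from the whole population. Unit contributions are multiplied by $r$, and loners earn $P^\sL=\sigma$. Throughout,
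\begin{equation}
2<r<m,\qquad 0<\sigma<r-1,\qquad \sigma':=r-1-\sigma .
\end{equation}
The mean payoffs of Refs.~\cite{hauert02b,bzb} can be written as (see Section A in SI)
\begin{equation}\label{pay}
\begin{aligned}
P^\sC-P^\sL&=h(z)\,[\sigma'-y\,\Gamma(z)],\\
P^\sD-P^\sL&=h(z)\,[x\,\Gamma(z)-\sigma],
\end{aligned}
\end{equation}
where $h(z)=1-z^{m-1}$ and
\begin{equation}
G(z)=\frac rm\sum_{j=1}^{m-1}\frac{1-z^j}{1-z^{m-1}},\qquad \Gamma(z)=\frac{G(z)}{1-z}.
\end{equation}
The function $G$ decreases from $r(m-1)/m$ to $r/2$, while $\Gamma$ increases. The unique interior equilibrium $X^*$ is given by
\begin{equation}
G(z^*)=r-1,\qquad x^*=\frac{\sigma}{\Gamma(z^*)},\qquad y^*=\frac{\sigma'}{\Gamma(z^*)} .
\end{equation}

Each $s$-player of group $i$ switches to $t\ne s$ at rate
\begin{equation}\label{rates}
\frac{n_i^t}{N_i}\,\rho_{st}(X)+\mu,\qquad \rho_{st}-\rho_{ts}=P^t-P^s ,
\end{equation}
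where the $\rho_{st}$ are continuous and strictly positive on the closed simplex. One example is the proportional rule of Ref.~\cite{bzb} with an arbitrarily small rate $\rho_0>0$ of blind copying, $\rho_{st}=\rho_0+(P^t-P^s)_+$. Another is the local update rule~\cite{traulsen}. For $\mu=0$, the mean-field equations are those of Ref.~\cite{bzb}.

For an exploration rate $\mu>0$, the process has a unique stationary distribution $\pi_N$. It gives the long-run fraction of time spent in each state, from every initial condition. We call exploration \emph{rare} if
\begin{equation}\label{rare}
\mu\le N^{-K}\quad\text{and}\quad \log(1/\mu)=o(N),
\end{equation}
where $K$ is a sufficiently large constant, depending only on the game, the rates $\rho_{st}$ and the shares.

A state is \emph{pure} if every group is homogeneous. We write $\mathbf L$ for the state where everyone is a loner. The shares are \emph{generic} if no union of groups has share $x^*$, $y^*$ or $z^*$, and the three payoffs are distinct at every pure state other than $\mathbf L$. This always holds for one group, and it excludes finitely many shares for two.

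\paragraph*{Analytical Results.}

Our main result concerns one or two groups. Set
\begin{equation}
\alpha_c=\frac{\sigma}{\Gamma(0)}=\frac{\sigma m}{r(m-1)} .
\end{equation}

\begin{theorem}\label{two}
Let $\sigma\le(r-1)/2$. Consider generic shares $\alpha\le 1/2$ and $1-\alpha$, where $\alpha=0$ stands for a single group, and let exploration be rare.

(a) If $\alpha=0$ or $\alpha>\alpha_c$, then
\begin{equation}\label{loners}
\pi_N(\mathbf L)\ge1-N^{-1/2+o(1)} .
\end{equation}

(b) If $0<\alpha<\alpha_c$, then for every $\varepsilon>0$,
\begin{equation}\label{coop}
\pi_N\bigl(|X-X^*|<\varepsilon\bigr)\ge1-N^{-1/2+o(1)} .
\end{equation}
With the same probability bound, the two groups have exactly one strategy in common and, if $\alpha<\min(x^*,z^*)$, every member of the minority cooperates.
\end{theorem}

This follows from a statement for any number of groups and any $\sigma\in(0,r-1)$. Define the window
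\begin{equation}
\mathcal W=\{a\in(0,1):\ a\,\Gamma(0)<\sigma<G(1-a)\}.
\end{equation}
It equals $(0,\alpha_c)$ when $\sigma\le r/2$. If a share $a\in\mathcal W$ of the population cooperates, then defectors and loners can invade each other in the remainder.

\begin{theorem}\label{many}
Consider $k\ge1$ groups with generic shares, and let exploration be rare.

(a) If no union of groups has its share in $\mathcal W$, then Eq.~\eqref{loners} holds.

(b) Let $\alpha$ be the total share outside the largest group, and assume $\alpha\in\mathcal W$. Assume also that either $\alpha<\min(x^*,y^*)$, or $k=2$ and $\alpha\,\Gamma(0)<\sigma'$. Then Eq.~\eqref{coop} holds. With the same probability bound, no two groups have more than one strategy in common.
\end{theorem}

The proofs are in Sections B--E of the SI. They rest on three facts.

First, drift polarizes the groups. Join each group to the strategies it contains. Every cycle of this bipartite graph carries a constant of motion of the kind found in Ref.~\cite{bzb}. Selection cannot restore this quantity, so noise breaks the cycle in polynomial time. What remains is a forest, on which the dynamics has at most two dimensions.

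Second, stable polarized states outlive the loner state. A single cooperator in $\mathbf L$ takes over its group with probability of order $N^{-1/2}$. Near a stable spanning tree that realizes $X^*$, any new strategy in a group closes a cycle and is therefore neutral. It displaces the population with probability only $O(1/N)$.

Third, the population must be able to reach such a tree. A single explorer in a pure state produces only one mixed group, with two strategies. A second explorer can build on this only if the mixture is stable. That requires defectors and loners to coexist beside a share $a\in\mathcal W$ of cooperators, which explains the threshold. When no such mixture exists, stable trees are almost never entered, and neutral substitutions eventually lead out of them.

\paragraph*{Discussion.}

For the deterministic equations, Ref.~\cite{bzb} concluded that group-level imitation leaves the amount of cooperation unchanged, and that strong polarization obstructs convergence. The long run of a finite population differs on both points. In Theorem~\ref{two}(b), splitting the population raises the share of cooperators from $0$ to $x^*$, and the states responsible are fully polarized. A sufficiently small minority ends up acting like a set of zealous cooperators, although its members follow the same rule as everyone else.

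For $m=7$, $r=4$ and $\sigma=1$, the values used in Ref.~\cite{bzb}, one finds $X^*\approx(0.186,0.371,0.443)$ and $\alpha_c=7/24\approx0.292$. As $N\to\infty$, a minority of $1\%$ thus sustains about $18.6\%$ cooperators. The $70$--$30$ split simulated there lies just above the threshold. Under Eqs.~\eqref{rates} and~\eqref{rare}, its stable fixed points are transient and loners prevail.

Several questions remain. We have not optimized $K$, and the threshold is proved only in the regime~\eqref{rare}. At higher exploration rates, overlapping invasions may open other routes to $X^*$. Our proofs also need $\rho_{st}>0$. For two groups, Theorem~\ref{many} covers all generic shares outside the range $\sigma'<\alpha\Gamma(0)<\sigma$, which is empty when $\sigma\le(r-1)/2$. For $k\ge3$, its two conditions are not exhaustive.

In conclusion, voluntary participation and group-level imitation together can make cooperation the long-run outcome from every initial state, in a regime where voluntary participation alone leaves only loners.

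\clearpage
\onecolumngrid

\section*{Supplemental material}

The letters $c,C$ denote positive constants, independent of $N$, $\mu$ and the state, which may change from line to line. ``With probability $N^{-o(1)}$'' means with at least such a probability, uniformly in the starting state. We write $G^*=r-1=\sigma+\sigma'$.

\subsection*{A: proof of equations~\eqref{pay}}

The payoffs computed in Refs.~\cite{hauert02b,bzb} are
\[
P^\sD=\sigma z^{m-1}+\frac{rx}{1-z}\Bigl(1-\frac{1-z^m}{m(1-z)}\Bigr),\qquad
P^\sD-P^\sC=1+(r-1)z^{m-1}-\frac{r(1-z^m)}{m(1-z)} .
\]
Since $r-r(1-z^m)/(m(1-z))=hG$, they give Eq.~\eqref{pay} and $P^\sC-P^\sD=h\,(G^*-G)$. For $j<m-1$,
\[
\frac{1-z^{m-1}}{1-z^j}=1+\frac{z+\dots+z^{m-1-j}}{1+z^{-1}+\dots+z^{1-j}}
\]
has positive derivative, so $G'<0$ on $(0,1)$. Also $\Gamma=\frac rm\sum_j(1+\dots+z^{j-1})/(1-z^{m-1})$, so $\Gamma'>0$. We record four consequences.
\begin{itemize}
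\item $\Gamma(0)=G(0)>G^*>G(1)=r/2$.
\item For $z<1$, the difference $P^\sC-P^\sD$ has the sign of $z-z^*$.
\item $x\Gamma(z)=G(z)\,x/(x+y)$ is bounded, and it increases with $x$ at fixed $y$.
\item $1-z\le h\le m(1-z)$, and all payoff differences are $O(1-z)$.
\end{itemize}

\subsection*{B: deterministic dynamics on forests}

A \emph{type} is a pair $(i,s)$. The \emph{support} of a state is the set of types present, viewed as a bipartite graph on the $k$ groups and the three strategies. A group is \emph{mixed} if it contains at least two strategies. Let $x_0,y_0,z_0$ be the total shares of the groups containing only $\sC$, only $\sD$ and only $\sL$.

A forest has at most $k+2$ edges. Hence a support without cycles is one of the following:
\begin{itemize}
\item the support of a pure state;
\item a \emph{segment}, with one mixed group, of kind $\sC\sD$, $\sC\sL$ or $\sD\sL$;
\item a spanning \emph{tree}, whose mixed groups are of kind $\sC\sD\sL$, $\sC\sD|\sD\sL$, $\sC\sD|\sC\sL$ or $\sC\sL|\sD\sL$.
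\end{itemize}

On a tree there is a unique $w=(u,v)\in\mathbb R^2$ such that, within each mixed group, those of $\sC,\sD,\sL$ that are present have frequencies proportional to $e^u,e^v,1$. The mean-field equations become $\dot w=h(z)\,b(w)$. A prime on a dynamical variable denotes the derivative along $b$:
\begin{equation}\label{field}
u'=\sigma'-y\Gamma(z),\qquad v'=x\Gamma(z)-\sigma,\qquad (u-v)'=G^*-G(z).
\end{equation}
On a segment, $w$ is the relevant one of $u$, $v$, $u-v$, and it obeys the same equation. The field $b$ is bounded and globally Lipschitz, because $z$ and $x/(x+y)$ are Lipschitz in $w$.

On a segment, $b$ is monotone and, by genericity, has nonzero limits at both ends. It has at most one zero, which is simple. A $\sC\sD$ segment has no zero, and a zero on a $\sC\sL$ segment is a source. A zero on a $\sD\sL$ segment is a sink, which we call a \emph{gate}. At a gate, $x_0\Gamma(z)=\sigma$ and $0<z<1-x_0$, so $x_0\in\mathcal W$.

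On a tree, $w\mapsto X$ is a diffeomorphism onto an open triangle or parallelogram. On the boundary of this polygon, one of $x,y,z$ is the share of a union of groups, so $X^*$ is not on the boundary. The tree is \emph{feasible} if the polygon contains $X^*$. Then $b$ has exactly one zero $w^*$, and otherwise it has none. On every segment or tree, $|b|$ is bounded below outside any neighborhood of its zero set. Near $z=1$, this follows for trees from the last equation in~\eqref{field}.

Every forest other than a feasible $\sC\sL|\sD\sL$ tree is called \emph{regular}. Such a tree is also called regular if $k=2$ and the smaller share satisfies $\alpha\Gamma(0)<\min(\sigma,\sigma')$. A feasible tree is \emph{stable} if $w^*$ is a hyperbolic sink attracting every orbit, and \emph{unstable} if this holds in reversed time.

\begin{lemma}\label{trees}
Feasible regular trees behave as follows. Trees $\sC\sD|\sD\sL$ are stable, and trees $\sC\sD|\sC\sL$ are unstable. A tree $\sC\sD\sL$ is stable if $\sigma y_0<\sigma'x_0$ and unstable if $\sigma y_0>\sigma'x_0$; in the case of equality we call it neutral. A tree $\sC\sL|\sD\sL$ is stable if its $\sC\sL$ group is the smaller one, and unstable otherwise.
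\end{lemma}

\begin{proof}
\emph{The first three kinds.} Exactly one mixed group contains loners. Let $\zeta$ be the logarithm of its ratio of participants to loners, so that $z$ is a decreasing function of $\zeta$. Put $A=u-v$ and $\psi=e^A/(1+e^A)$. Then Eq.~\eqref{field} reads
\[
A'=G^*-G(z),\qquad \zeta'=\Lambda(z)\,[\psi-\chi(z)],
\]
where, with $a$ the share of the $\sC\sD$ group,
\[
\begin{array}{lll}
\sC\sD|\sD\sL: & \Lambda=a\Gamma, & \chi=(\sigma/\Gamma-x_0)/a,\\
\sC\sD|\sC\sL: & \Lambda=a\Gamma, & \chi=(y_0+a-\sigma'/\Gamma)/a,\\
\sC\sD\sL: & \Lambda=G^*-(x_0+y_0)\Gamma,\quad & \chi=(\sigma-x_0\Gamma)/\Lambda .
\end{array}
\]
In each case $c\le\Lambda\le C$. In the third, this holds because $(x_0+y_0)\Gamma\le G(1-x_0-y_0)<G^*$ by feasibility. The derivative $d\chi/dz$ is negative in the first case and positive in the second. In the third, $d\chi/d\Gamma=(\sigma y_0-\sigma'x_0)/\Lambda^2$. The Jacobian at $w^*$ has positive determinant, and its trace has the sign of $d\chi/dz$.

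Let $\psi^*=\chi(z^*)\in(0,1)$. Extending the constant of motion of Ref.~\cite{hauert02b}, set
\begin{equation}\label{V}
V=\int^A(\psi-\psi^*)\,dA+\int^\zeta g\,d\zeta,\qquad g=\frac{G(z)-G^*}{\Lambda(z)} .
\end{equation}
The function $V$ is proper, has a nondegenerate minimum at $w^*$, and has bounded first and second derivatives in $w$. Moreover,
\begin{equation}\label{Vdot}
V'=[G(z)-G^*]\,[\chi(z^*)-\chi(z)],
\end{equation}
which has the sign of $d\chi/dz$ for $z\ne z^*$. The only invariant subset of $\{z=z^*\}$ is $\{w^*\}$, so LaSalle's principle gives the claims. On a neutral tree, $V'=0$.

\emph{The kind $\sC\sL|\sD\sL$.} Exchanging $\sC$ with $\sD$ and $\sigma$ with $\sigma'$ reverses time in Eq.~\eqref{field}. We may therefore assume that the $\sC\sL$ group has the smaller share $a$. Put $a'=1-a$. Regularity and $\Gamma(0)>\sigma+\sigma'$ give $a<a'$ and $\sigma/a>\sigma'/a'$. Write $x=ap$ and $y=a'q$, so that $u$ and $v$ are the logits of $p$ and $q$. Since $x\Gamma(z)\le a\Gamma(a'(1-q))$ and $a\Gamma(0)<\sigma$, there is $\bar v$ such that
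\begin{equation}\label{ceiling}
v'\le-c\quad\text{whenever } v\ge\bar v .
\end{equation}
Define $W=-a\log(1-p)-a'\log(1-q)>0$ and $I=\sigma u+\sigma'v$. Then
\[
W'=\sigma'x-\sigma y,\qquad I'=\Gamma(z)\,W' .
\]
On the curve $\Sigma=\{\sigma'x=\sigma y\}$ we have $p>q$. The Jacobian at $w^*\in\Sigma$ has trace $\Gamma'xy(q-p)<0$ and determinant $-\Gamma G'xy(1-p)(1-q)>0$, so $w^*$ is a hyperbolic sink. On $\Sigma$ we also have $u'/\sigma'=-v'/\sigma=1-G/G^*$, so $W''$ has the sign of $z-z^*$. Thus both halves of $\Sigma\setminus\{w^*\}$ are transversal to the flow.

We exclude periodic orbits by comparing two arcs, in the spirit of Filippov's method for Li\'enard equations~\cite{filippov}. A periodic orbit meets each transversal at most once. It therefore consists of an arc $+$ with $W'>0$ and an arc $-$ with $W'<0$, both parametrized by $W\in[W_0,W_1]$. At equal values of $W\in(W_0,W_1)$, we have $p_+>p_-$ and $q_+<q_-$. The difference $E=I_+-I_-$ vanishes at both ends, and $dE/dW=\Gamma(z_+)-\Gamma(z_-)$. Along a level curve of $W$, one has $dz/dp=a(p-q)/(1-p)$, which is positive near $\Sigma$. Hence $E$ increases just below $W_1$. It thus has a negative interior minimum, at which $z_+=z_-$.

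At this minimum, let $J=[1-p_+,1-p_-]$, $J'=[1-q_-,1-q_+]$ and $\omega=a\mathbf 1_J-a'\mathbf 1_{J'}$. The equalities of $z$ and of $W$ say that
\[
\int\omega(t)\,dt=\int\frac{\omega(t)}{t}\,dt=0 .
\]
So $J$ is longer than $J'$, and the monotone function $1/t$ has the same mean on both. This forces $J'\subset J$. Consequently $\omega<0$ on $J'$ and $\omega\ge0$ elsewhere. Now $1/(1-t)$ is a convex function of $1/t$. Subtracting its chord over $J'$ leaves a function that is nonpositive on $J'$ and nonnegative elsewhere. Therefore $\int\omega/(1-t)\,dt\ge0$, and
\[
a(u_+-u_-)-a'(v_--v_+)=\int\omega(t)\Bigl(\frac1t+\frac1{1-t}\Bigr)dt\ge0 .
\]
Since $\sigma/a>\sigma'/a'$, we get $E=\sigma(u_+-u_-)-\sigma'(v_--v_+)>0$, a contradiction.

By the Poincar\'e--Bendixson theorem, every bounded forward orbit now converges to $w^*$, and no other orbit than $w^*$ is bounded backward. An orbit that meets a transversal twice is bounded in one time direction, by the Jordan curve theorem, and so it converges. Any other nonconstant orbit eventually avoids $\Sigma$, and $W$ then tends monotonically to a limit. There are three cases.
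\begin{itemize}
\item If $W\to0$, then $z\to1$ and $(u-v)'\to G^*-r/2>0$. Hence $x/y\to\infty$ and $W'>0$ eventually, which is impossible.
\item If $W\to\infty$, then $u\to\infty$ by Eq.~\eqref{ceiling}. The field $v'$ converges uniformly to $a\Gamma(a'(1-q))-\sigma$. This function of $v$ is decreasing, positive at $v^*$ because $a>x^*$, and negative for large $v$. So $v$ converges to its zero, where $a\Gamma(z)=\sigma$ and hence $z<z^*$. Then $u'\to G^*-G(z)<0$, which is impossible.
\item Otherwise $W'\to0$ along a sequence of times, and the orbit accumulates at a point of $\Sigma$. By transversality this point is $w^*$, and the orbit converges.\qedhere
\end{itemize}
\end{proof}

A \emph{$\delta$-chain} is a sequence with $|w_{j+1}-w_j-\delta b(w_j)|\le\delta^{3/2}$. By Gr\"onwall's inequality, it follows a true orbit within $O(\sqrt\delta)$ over any bounded time $j\delta$.

\begin{lemma}\label{chains}
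Consider a segment or a regular tree that is not neutral. Let $U$ be a neighborhood of the zero of $b$, empty if there is none. For $\delta$ small enough and every $R\ge1$, a $\delta$-chain contained in $\{|w|\le R\}\setminus U$ has at most $C_\delta R^2$ points.
\end{lemma}

\begin{proof}
On a segment, the chain is monotone with steps of size at least $c\delta$.

Consider a feasible tree of one of the first three kinds. Outside $U$ we have $|\zeta-\zeta^*|+|\zeta'|\ge c$, and $\zeta',\zeta''$ are bounded everywhere. By Eq.~\eqref{Vdot}, $V$ changes by at least $c$ in unit time along every orbit that starts outside $U$, always in the same direction. Since $V$ is Lipschitz, the same holds along the chain, which thus has $O(R/\delta)$ points.

In the remaining cases, a chain with more than $C_\delta R^2$ points has two points within distance $\delta^{3/2}$. We close it there, which at most doubles one error. Each side of the resulting polygon makes an angle $O(\sqrt\delta)$ with $b$ at all its points. The first self-intersection cuts out a simple closed polygon. The winding number of $b$ along it equals its turning number $\pm1$, so it encloses a zero of $b$. This is impossible on an infeasible tree.

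On a stable $\sC\sL|\sD\sL$ tree, we have $v'\ge-C\sqrt\delta$ at the highest point of the simple polygon. By Eq.~\eqref{ceiling}, the polygon lies below $\bar v$, so it meets $\{u^*\}\times[v^*,\bar v]$. The closed chain therefore has a point in a compact set independent of $\delta$ and $R$. Orbits from this set converge uniformly to $w^*$. For small $\delta$ the chain, repeated periodically, must enter $U$, a contradiction. Reversing time covers the unstable case.
\end{proof}

\subsection*{C: the process without exploration}

The \emph{free process} is the process with $\mu=0$. Its support can only shrink. Let $\langle\cdot\rangle$ denote a sum over its possible jumps weighted by their rates, so that its generator is $\gen Z=\langle\Delta Z\rangle$. A jump $s\to t$ in group $i$ has rate of order $n_i^sn_i^t/N$, and
\begin{equation}\label{drift}
\gen n_i^s=n_i^s\,(P^s-\overline P_i),\qquad \overline P_i=\sum_t \frac{n_i^t}{N_i}P^t .
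\end{equation}

We often use the following \emph{forcing} bound. While a count satisfies $0<n<N_i$, its upward and downward rates are comparable and bounded below. So it performs any prescribed admissible sequence of $j$ jumps within time $1/j$ with probability at least $(c/j^2)^j$. Set $\ell=\sqrt{\log N}$. For $j=O(\ell^{3/2})$, this probability is $N^{-o(1)}$.

\begin{lemma}\label{push}
Let $\tau$ be the exit time from a set $\Omega$, and let $M\ge1$. Let $Z$ take values in $[-\infty,M]$ on $\Omega$ and its neighbors, with $Z\ge-M$ on $\Omega$. Suppose that, for a constant $B\ge1$,
\[
\langle\max(\Delta Z,-1)\rangle+B\,\langle(\Delta Z)_+^2\rangle\ge c/N\quad\text{on }\Omega .
\]
Then, from any state of $\Omega$, $\mathbb E\tau\le Ne^{CM}$ and $\mathbb P(Z_\tau\ge Z_0-1)\ge e^{-CM}$.
\end{lemma}

\begin{proof}
Take $\lambda=2B$. The inequality $e^{\lambda d}-1\ge\lambda\max(d,-1)+\lambda^2d_+^2/2$ gives $\gen e^{\lambda Z}\ge ce^{-\lambda M}/N$ on $\Omega$. Dynkin's formula bounds $\mathbb E\tau$. It also gives
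$e^{\lambda Z_0}\le\mathbb Ee^{\lambda Z_\tau}\le e^{\lambda(Z_0-1)}+e^{\lambda M}\,\mathbb P(Z_\tau\ge Z_0-1)$.
\end{proof}

\begin{lemma}\label{cycle}
Suppose that the support contains a simple cycle, and assign its types alternately to sets $E^+$ and $E^-$. Some type of the cycle is lost within expected time $N^C$. With probability at least $N^{-C}$, the first one lost belongs to $E^-$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set where all types of the cycle are present, and put
\[
Z=\sum_{e\in E^+}\log n_e-\sum_{e\in E^-}\log\max(n_e,\tfrac12),\qquad S=\sum_{e\in E^+\cup E^-}\frac1{n_e} .
\]
For a cycle of length four, $e^Z$ is one of the invariants of Ref.~\cite{bzb}. Each vertex of the cycle meets one edge of each sign, so
\begin{equation}\label{cancel}
\sum_{(i,s)\in E^+}(P^s-\overline P_i)-\sum_{(i,s)\in E^-}(P^s-\overline P_i)=0 .
\end{equation}
For every jump, $\max(\Delta Z,-1)$ is the sum of $\pm\Delta n_e/n_e+O(n_e^{-2})$ over the types of the cycle that change. Each count $n_e$ jumps at rate $O(n_e)$. Equations~\eqref{drift} and~\eqref{cancel} therefore give $\langle\max(\Delta Z,-1)\rangle\ge-CS$.

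Consider a group $i$ of the cycle, with counts $n$ in $E^+$ and $n'$ in $E^-$. If $n+n'\ge N_i/2$, the jump from the second type to the first contributes at least $c(nn'/N)(1/n+1/n')^2\ge c(1/n+1/n')$ to $\langle(\Delta Z)_+^2\rangle$. Otherwise the third strategy fills half of the group, and exchanges with it contribute as much. Hence $\langle(\Delta Z)_+^2\rangle\ge cS$. Since $S\ge1/N$, Lemma~\ref{push} applies with $M=C\log N$. An exit with $Z_\tau>-\infty$ is the loss of a type in $E^-$.
\end{proof}

A state is \emph{safe} if every type present in a mixed group has a count satisfying $n(1-z)\ge\ell$.

\begin{lemma}\label{unsafe}
Suppose that the rarest type present in a mixed group has $n(1-z)<\ell$. Then it is lost within time $N^2$ with probability $N^{-o(1)}$.
\end{lemma}

\begin{proof}
If its strategy is $\sL$, then $1-z\ge c$, so $n=O(\ell)$ and forcing applies. Otherwise $n\le N(1-z)$. Put $\theta=1-z+N^{-1/2}$. Then initially $n\theta\le2\ell$, as one sees by comparing $1-z$ with $N^{-1/2}$.

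Take $Z=-n\theta$ and $\Omega=\{0<n\theta<2\ell+2\}$. On $\Omega$ we have $n^2\le CN\ell$, so $n$ decreases at rate at least $cn$. Each such jump raises $Z$ by at least $\theta$. Hence $\langle(\Delta Z)_+^2\rangle\ge cn\theta^2\ge c/N$. Payoff differences are $O(\theta)$, so
\[
|\gen Z|\le\theta\,|\gen n|+n\,|\gen\theta|+Cn/N\le Cn\theta^2 .
\]
Lemma~\ref{push} applies with $M=C\ell$, and an exit with $Z_\tau\ge Z_0-1$ has $n=0$. Markov's inequality gives the time bound.
\end{proof}

\begin{lemma}\label{track}
Start from a safe state on a segment or tree, and use the clock $\int h(z)\,dt$. Stop at the first unsafe state or at clock time $(\log N)^3$, whichever comes first. This takes real time at most $N(\log N)^3$. For fixed small $\delta$, with probability $1-o(1)$, the positions at clock times $0,\delta,2\delta,\dots$ form a $\delta$-chain, and the process stays within $C\delta$ of the latest of them.
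\end{lemma}

\begin{proof}
The time bound follows from $h\ge1-z\ge1/N$. Each coordinate of $w$ is a fixed integer combination of logarithms of counts. In the new clock, Taylor's formula shows that its drift is given by $b$ up to an error $O(\sum1/(nh))=O(1/\ell)$. Its jumps, and the rate of its predictable quadratic variation, are also $O(1/\ell)$.

Freedman's inequality~\cite{freedman} states that a martingale with jumps at most $\beta$ and predictable quadratic variation at most $\nu$ moves by $d$ with probability at most $2\exp[-d^2/(2\nu+2\beta d)]$. So the martingale part moves by $\delta^2$ in a given window of length $\delta$ with probability $O(e^{-c\ell})$. A union bound over $O((\log N)^3)$ windows concludes the proof.
\end{proof}

By a \emph{sink} we now mean a gate or the zero of a stable tree. On a fixed forest, the state is an affine function of $X$. For each sink, Lyapunov's theorem provides a positive definite quadratic form $Q$ in the displacement of $X$, with $\dot Q\le-cQ$ nearby. The \emph{cell} of the sink is the set of states with its support and with $Q\le\epsilon$. Here $\epsilon>0$ is fixed and as small as we wish. The exponents in the bounds $N^{\pm C}$ below do not depend on $\epsilon$.

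\begin{lemma}\label{cell}
Start in a cell. At any given time $t\in[N,e^{cN}]$, the free process is in that cell with probability $1-O(e^{-cN})$.
\end{lemma}

\begin{proof}
A jump changes $NQ$ by $O(\sqrt Q+1/N)$, the total rate is $O(N)$, and $\gen(NQ)=N\dot Q+O(1)$. For small $\gamma>0$, the function $f=e^{\gamma NQ}$ therefore satisfies
\begin{equation}\label{expo}
\gen f\le\gamma(C-cNQ)f\le C-f\quad\text{on }\{Q<2\epsilon\}.
\end{equation}
Let $\tau$ be the exit time of this set. Dynkin's formula gives $\mathbb P(\tau\le t)\le(f_0+Ct)e^{-2\gamma\epsilon N}$ and $\mathbb E[f_t;\,t<\tau]\le e^{-t}f_0+C$. Since $f_0=O(e^{\gamma\epsilon N})$, Markov's inequality proves the claim.
\end{proof}

A state is \emph{settled} if it is pure, lies in a cell, or is supported by a tree that is not regular.

\begin{lemma}\label{settle}
From any state, the free process reaches a settled state within expected time $N^C$.
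\end{lemma}

\begin{proof}
At most $2k$ types can be lost. It thus suffices to show that, from any unsettled state, the process loses a type or enters a cell within time $N^C$ with probability at least $N^{-C}$. Lemma~\ref{cycle} covers supports with a cycle. On a regular forest, Lemma~\ref{unsafe} reduces the task to reaching a cell or an unsafe state.

If $b$ has no zero or has a sink, this follows from Lemmas~\ref{chains} and~\ref{track}, because $|w|\le C\log N$.

If $b$ has a source, choose a positive definite quadratic form $Q$ with $\dot Q\ge cQ$ on $\{Q\le2\epsilon_1\}$, for some $\epsilon_1>0$. There $\gen Q\ge c/N$, so the process leaves $\{Q<\epsilon_1\}$ in expected time $O(N)$. For small $\delta$, a $\delta$-chain starting outside this set never enters $\{Q<\epsilon_1/2\}$. The same two lemmas then apply.

On a neutral tree, we apply Lemma~\ref{push} to the function $V$ of Eq.~\eqref{V}, with $\Omega$ the safe set and $M=C\log N$. In a small fixed neighborhood of $w^*$, we have $\gen V\ge c/N$, because $\dot V=0$ and the Hessian of $V$ in the frequencies is positive definite.

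Outside that neighborhood, let $n_s$ be the counts in the mixed group and $n\ge\ell$ their minimum. A jump $t\to s$ changes $V$ by $e_s/n_s-e_t/n_t+O(n_s^{-2}+n_t^{-2})$, where
\[
e_\sC=\psi-\psi^*+g\psi,\qquad e_\sD=\psi^*-\psi+g(1-\psi),\qquad e_\sL=-g .
\]
Since $\dot V=0$, we get $|\gen V|\le C/n$. Since $\sum_se_s=0$, we have $\sum_{\{s,t\}}n_sn_t(e_s/n_s-e_t/n_t)^2=(\sum_sn_s)\sum_se_s^2/n_s$. Each pair of strategies is exchanged in both directions, so
\[
\langle(\Delta V)_+^2\rangle\ge c\sum_s e_s^2/n_s-C/n^3 .
\]
It remains to show that $\sum_se_s^2/n_s\ge c/n$. Suppose first that the smallest count is at most $\eta$ times each of the others, where $\eta$ is a small constant. Then $\psi\le\eta$, $1-\psi\le\eta$ or $\zeta\ge\log(1/\eta)$, according as this count belongs to $\sC$, $\sD$ or $\sL$. In each case its own coefficient satisfies $|e_s|\ge c$. Otherwise the two smallest counts are at most $n/\eta$. Away from $w^*$ we have $\max_s|e_s|\ge c$, and the $e_s$ sum to zero, so two of them are at least $c/2$ in modulus. One of these belongs to one of the two smallest counts.
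\end{proof}

By the Markov property, the expected times in Lemmas~\ref{cycle} and~\ref{settle} yield time bounds $N^C$ that fail with probability at most $e^{-N}$.

\subsection*{D: the fate of a single explorer}

\begin{lemma}\label{neutral}
Start in the cell of a stable tree and change the strategy of one individual. At any given time $t\in[N^C,e^{cN}]$, the free process is in that cell with probability $1-O(1/N)$.
\end{lemma}

\begin{proof}
If no new type is created, the proof of Lemma~\ref{cell} applies. Otherwise let $n$ be the count of the new type. The state is an affine function of $(X,n/N)$, so $\mathcal O=\{Q<2\epsilon,\ n<\epsilon N\}$ is a small neighborhood of the sink. In it, all the old types have counts of order $N$.

The velocity $\dot X$ is a matrix depending continuously on the state, applied to the vector $(P^\sC-P^\sL,P^\sD-P^\sL)=O(|X-X^*|)$. Hence $\dot Q\le-cQ$ and Eq.~\eqref{expo} remain valid on $\mathcal O$ for small $\epsilon$. Leaving $\mathcal O$ through $Q\ge2\epsilon$ by time $t$ is therefore exponentially unlikely. So is staying in $\mathcal O$ with $Q_t>\epsilon$.

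The new type closes a unique cycle, and we place it in $E^+$. Let $\Psi$ be the product of the frequencies $n_e/N$ over the other types of $E^+$, divided by their product over $E^-$. This function is smooth and of order one near the sink. Put $R=n\Psi$. By Eqs.~\eqref{drift} and~\eqref{cancel},
\[
\gen R=\Psi\,\gen n+n\,\gen\Psi+\langle\Delta n\,\Delta\Psi\rangle=O(n/N).
\]
The jumps of $n$ give $\langle(\Delta R)^2\rangle\ge cn$. Both estimates hold with constants independent of small $\epsilon$. Choose $B$ large, and then $\epsilon$ so small that $R\le N/(2B)$ up to the exit from $\mathcal O$. Then $R-BR^2/N$ is a supermartingale until that exit, and it is at least $R/2$. The probability of leaving through $n\ge\epsilon N$ is thus $O(1/N)$.

Finally, by Lemma~\ref{cycle}, the cycle breaks by time $N^C$ except with probability $e^{-N}$. Inside $\mathcal O$, only the new type can be lost.
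\end{proof}

Under the hypotheses of Theorem~\ref{many}(b), the inequalities $\Gamma(z^*)>\Gamma(0)>\sigma+\sigma'$ give
\begin{equation}\label{sizes}
\alpha\,\Gamma(0)<\min(\sigma,\sigma'),\qquad (1-\alpha)\,\Gamma(0)>\max(\sigma,\sigma').
\end{equation}
Every forest is then regular. For $k=2$ this is the definition. For $\alpha<\min(x^*,y^*)$, the largest group contains both $\sC$ and $\sD$ in every feasible tree, which excludes the kind $\sC\sL|\sD\sL$.

\begin{lemma}\label{invade}
The following hold for the free process, within time $N^C$.

(i) In a pure state other than $\mathbf L$, let an $s$-player switch to $t$, where $P^t>P^s$. If the resulting segment has a gate, the process enters its cell with probability $N^{-o(1)}$. Otherwise $t$ takes over the group with probability $N^{-o(1)}$.

(ii) In $\mathbf L$, a single cooperator takes over its group with probability of order $N^{-1/2}$. A single defector does so with probability $O(1/N)$.

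(iii) Assume the hypotheses of Theorem~\ref{many}(b), and start in the cell of a gate. There is a type whose introduction leads, with probability $N^{-o(1)}$, to a pure state or to the cell of a stable tree. If $z_0=0$, it leads to the cell of a stable tree with probability $N^{-o(1)}$.
\end{lemma}

\begin{proof}
(i) Force the new count up to $\lceil\ell^{3/2}\rceil$. The field $b$ points away from the starting end, up to the gate if there is one and along the whole segment otherwise. By Lemma~\ref{track}, the process follows a monotone chain, and the new count stays above $c\ell^{3/2}$. As long as the new type is the rarer one, $1-z\ge c$ and the state is safe. If there is a gate, all states on the way to it are safe, and its cell is reached. If there is none, the process reaches an unsafe state where $s$ is the rarer strategy, and Lemma~\ref{unsafe} removes $s$.

(ii) With $j$ cooperators, the ratio $\gamma_j$ of the downward to the upward rate lies between $e^{-Cj/N}$ and $e^{-cj/N}$. The fixation probability $(\sum_{l=0}^{N_i-1}\gamma_1\cdots\gamma_l)^{-1}$ is therefore of order $N^{-1/2}$. In the absence of cooperators, the number of defectors is a supermartingale. Lemma~\ref{settle} gives the time bound.

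(iii) Let $z_g$ and $v_g$ be the values at the gate. We have $x_0\Gamma(z_g)=\sigma=x^*\Gamma(z^*)$. By Eq.~\eqref{sizes}, the largest group does not consist of cooperators, so $x_0\le\alpha$. By genericity, $x_0\ne x^*$.
\begin{itemize}
\item If $x_0<x^*$, then $z_g>z^*$. We introduce $\sC$ in the mixed group and obtain a tree $\sC\sD\sL$. Cooperators earn more than loners at the gate, so $y_0\Gamma(z_g)<\sigma'$. Hence $\sigma y_0<\sigma'x_0$ and $y_0<y^*$. If $z_0<z^*$, the tree is feasible, and it is stable by Lemma~\ref{trees}.
\item If $x_0>x^*$, then $k=2$, $x_0=\alpha$ and $z_g<z^*$. We introduce $\sL$ in the minority and obtain a tree $\sC\sL|\sD\sL$. It is feasible because $x^*<\alpha$ and $y^*<\sigma'/\Gamma(0)<1-\alpha$. It is stable by Lemma~\ref{trees}.
\end{itemize}
The gate lies at $u=-\infty$ in the first case and at $u=+\infty$ in the second. At the gate, $u'=G^*-G(z_g)$ has the sign that reduces $|u|$. We may thus choose a half-strip $\{|v-v_g|\le\eta,\ |u|\ge u_0\}$ on the side of the gate with two properties. Throughout it, $|u|$ decreases at rate at least $c$. Where $|v-v_g|\ge\eta/2$, so does $|v-v_g|$.

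Force the new count up to $j=\lceil\ell^{3/2}\rceil$ within time $1/j$. Outside an event of probability $e^{-cN/j}$, the whole process makes $o(N)$ jumps in this time. For small $\epsilon$, it is then in the half-strip. By Lemma~\ref{track}, it runs through the half-strip along safe states and reaches a fixed compact set of the $w$-plane. If the tree is stable, it then follows an orbit into the cell.

The only case left is $x_0<x^*$ and $z_0>z^*$. The tree is then infeasible, and $(u-v)'\ge c$ throughout it. By Lemmas~\ref{chains} and~\ref{track}, the process reaches an unsafe state with $u-v\ge-C$. Since $1-z\ge x_0>0$, the count of $\sD$ or of $\sL$ in the mixed group is then $O(\ell)$, and forcing removes it. The remaining support has no sink, so Lemma~\ref{settle} leads to a pure state.
\end{proof}

\subsection*{E: proof of Theorems~\ref{two} and~\ref{many}}

Explorations occur at the constant total rate $\lambda=2N\mu$. Let $Y$ be the Markov chain of the states just before each exploration. One step of $Y$ consists of an exploration, with kernel $\mathcal M$, followed by the free process for an independent exponential time $T$ of rate $\lambda$. The full generator is $\gen+\lambda(\mathcal M-1)$, so $\pi_N=\pi_N\mathcal M\,\lambda(\lambda-\gen)^{-1}$. Thus $\pi_N$ is stationary for $Y$.

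Choose $C_0$ so that $N^{C_0}$ exceeds twice all the polynomial time bounds above. If $K\ge C_0+2$, Eq.~\eqref{rare} gives
\begin{equation}\label{wait}
\mathbb P\bigl(N^{C_0}\le T\le e^{cN}\bigr)=1-O(1/N).
\end{equation}

Let $\mathcal B$ and $\mathcal B'$ be disjoint sets of states. Suppose that $Y$ leaves $\mathcal B$ in one step with probability at most $q$, from each state of $\mathcal B$. Suppose also that it hits $\mathcal B$ within $J$ steps with probability at least $p$, from each state of $\mathcal B'$. At stationarity, entering and leaving $\mathcal B$ in a given step are equally likely. Hence
\begin{equation}\label{flux}
\pi_N(\mathcal B')\le Jq/p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{many}(b)]
Let $\mathcal B$ be the union of the cells of stable trees, and $\mathcal B'$ its complement. Lemma~\ref{neutral} and Eq.~\eqref{wait} give $q=O(1/N)$. We show that $p=N^{-1/2-o(1)}$ is admissible for a bounded $J$.

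All forests are regular. By Lemmas~\ref{cell} and~\ref{settle}, one step of $Y$ ends at a pure state or in a cell with probability $1-o(1)$. Each exploration used in Lemma~\ref{invade} has probability at least $c$, and its outcome persists until time $T$ with probability $1-o(1)$. By part (iii) of that lemma, it suffices to start from a pure state.

Let $\Pi$ be the state where the largest group consists of loners and everyone else cooperates. We reach $\Pi$ by converting one group at a time. None of the segments used below has a gate.
\begin{itemize}
\item Suppose the largest group plays $\sC$. By Eq.~\eqref{sizes}, $x\Gamma(0)>\sigma$, so $\sD$ replaces $\sL$ everywhere. Then $z=0$, so $\sD$ replaces $\sC$. Then $x=0$, so $\sL$ replaces $\sD$. We arrive at $\mathbf L$.
\item Suppose it plays $\sD$. By Eq.~\eqref{sizes}, $y\Gamma(0)>\sigma'$, so $\sL$ replaces $\sC$. Then $\sL$ replaces $\sD$, and we arrive at $\mathbf L$.
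\item Suppose it plays $\sL$. If $x=0$, we arrive at $\mathbf L$ as before. If $x,y>0$, then $k\ge3$ and $z>1-x^*>z^*$, so $\sC$ replaces $\sD$. Once $x>0$ and $y=0$, $\sC$ replaces $\sL$ in the remaining small groups, and we arrive at $\Pi$.
\item From $\mathbf L$, cooperators take over one small group by Lemma~\ref{invade}(ii). The previous case then leads to $\Pi$.
\end{itemize}
At most one of these steps has probability of order $N^{-1/2}$, and all others have probability $N^{-o(1)}$. At $\Pi$, the condition $\alpha\in\mathcal W$ says that $\sD$ invades the largest group and that this segment has a gate. This gate has $z_0=0$, so Lemma~\ref{invade}(i) and (iii) lead to $\mathcal B$.

Equation~\eqref{flux} now gives $\pi_N(\mathcal B')\le N^{-1/2+o(1)}$. On $\mathcal B$, we have $|X-X^*|<\varepsilon$ if the cells are small enough. Moreover the support is a tree, so no two groups share two strategies.
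\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}(a)]
The hypothesis implies that there is no gate.

\emph{Step 1: the trees can be left.} Consider the transportation polytope of nonnegative $k\times3$ matrices with row sums $\alpha_i$ and column sums $X^*$. We use three standard facts~\cite{deloera}. Its vertices are the points whose support is a forest. Its graph of vertices and edges is connected. If every vertex is supported by a spanning tree, then adjacent vertices differ by the exchange of one type. By genericity the last condition holds, and the vertices correspond to the feasible trees.

Lay the groups end to end on $[0,1]$, and color this interval $\sD,\sC,\sL$ in that order, with lengths $y^*,x^*,z^*$. This defines a feasible tree $F_0$. It is of kind $\sC\sD|\sC\sL$, or of kind $\sC\sD\sL$ with $x_0=0$. By Lemma~\ref{trees}, it is unstable or neutral.

Call a forest \emph{terminal} if it is $F_0$ or is not a feasible tree. From a terminal forest, the only settled states that the free process can reach are pure. We combine this with Lemma~\ref{settle}, Eq.~\eqref{wait} and the lack of memory of $T$. From any stopping time before $T$, with probability $1-o(1)$, the state at time $T$ is pure or is supported by a feasible tree other than $F_0$.

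Suppose that $Y$ is supported by a feasible tree $F\ne F_0$. Choose an adjacent vertex $F'$ that is closer to $F_0$ in the graph of the polytope, and let $e$ be the type in $F'\setminus F$. The points of the polytope supported in $F\cup\{e\}$ form a line segment, so $F$ and $F'$ are the only feasible trees in $F\cup\{e\}$.

With probability at least $c$, the next exploration creates $e$ and destroys no type. Apply Lemma~\ref{cycle} to the unique cycle, with $e\in E^+$. With probability at least $N^{-C}$, a type of $E^-$ is lost before time $T$. The support is then a forest in $F\cup\{e\}$ other than $F$, so it is $F'$ or is terminal. Hence, with probability at least $N^{-C}$, the next value of $Y$ is pure or is supported by $F'$.

By induction on the distance to $F_0$, the chain $Y$ reaches a pure state from any state in a bounded number of steps, with probability at least $N^{-C_1}$. The constant $C_1$ does not depend on $K$.

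\emph{Step 2: the pure states carry the mass.} An exploration from a pure state produces a segment. By Lemma~\ref{settle}, the next value of $Y$ fails to be pure with probability at most $\lambda N^{C_0}$. Fix $K=C_0+C_1+2$. By Eq.~\eqref{flux}, the states that are not pure have total mass $O(1/N)$.

\emph{Step 3: loners prevail among pure states.} By Lemma~\ref{invade}(ii) and Step 2, $Y$ leaves $\mathbf L$ with probability $O(N^{-1/2})$. Consider any other pure state. Its share $x$ of cooperators is not in $\mathcal W$, so by genericity one of the following holds.
\begin{itemize}
\item $x=0$. Then $\sL$ replaces $\sD$ everywhere, and we arrive at $\mathbf L$.
\item $x\Gamma(0)>\sigma$. Then $\sD$ replaces $\sL$ and afterwards $\sC$, which leads to the first case.
\item $x>0$ and $G(1-x)<\sigma$. Then $x\Gamma(z)<\sigma$ for all $z\le1-x$, so $\sL$ replaces $\sD$. Next $\sC$ replaces $\sL$, which leads to the second case with $x=1$.
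\end{itemize}
By Lemma~\ref{invade}(i), $\mathbf L$ is reached in a bounded number of steps with probability $N^{-o(1)}$. By Eq.~\eqref{flux}, the other pure states have total mass at most $N^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Here $\sigma\le\sigma'$ and $\sigma<r/2$, so $\mathcal W=(0,\alpha_c)$. If $\alpha=0$ or $\alpha>\alpha_c$, no union of groups has its share in $\mathcal W$, and Theorem~\ref{many}(a) applies. If $0<\alpha<\alpha_c$, then $\alpha\in\mathcal W$ and $\alpha\Gamma(0)<\sigma\le\sigma'$, so Theorem~\ref{many}(b) applies.

In the latter case, the proof shows that $\pi_N$ concentrates on stable trees. In a spanning tree on two groups, the groups share exactly one strategy. If $\alpha<\min(x^*,z^*)$, then also $\alpha<y^*$, so the majority contains all three strategies in every feasible tree. By Lemma~\ref{trees}, such a tree is stable only if the minority consists of cooperators.
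\end{proof}

\end{document}
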